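# A Short Regret Analysis for Dynamical Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An action can keep influencing rewards long after it is played, as when an advertisement builds awareness that turns into sales only later. The Dynamical Linear Bandit (DLB) of Mussi, Metelli, and Restelli (2023) models this with a hidden linear system. Their main theorem bounds the expected regret of the algorithm DynLin-UCB by $\widetilde{\mathcal O}\big(d\sqrt T/(1-\bar\rho)^{3/2}\big)$, where $d$ is the action dimension and $\bar\rho$ bounds the spectral radius. We give a short, self-contained proof for the same algorithm under the same assumptions, with no loss in any exponent or logarithmic factor. Centering the state at the equilibrium of the current action makes the transient rewards telescope, and it leaves a single, square-summable estimation bias. No Markov-parameter expansion or time-uniform concentration inequality is needed. The argument also repairs an off-by-one step in the original proof. Our bound contains a horizon-independent term that matters only as $\bar\rho\to0$, and a scalar example shows that the statement is false in that limit without such a term.

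## 1. Introduction

When a budget is spread over advertising platforms, today's sales reflect the spending of many earlier days. A learner that credits each reward to the latest action can therefore rank its actions incorrectly. Mussi et al. (2023) describe the carry-over by a hidden state with stable linear dynamics. Their algorithm, DynLin-UCB, picks an optimistic action, holds it until the state has nearly settled, and learns from the last reward only.

Their analysis writes each reward as a convolution of past actions with the *Markov parameters* of the system. It compares actual and steady-state rewards by rearranging double sums of these parameters. It then splits the estimation error into four terms, bounds two of them through harmonic sums, and invokes a maximal self-normalized inequality for the noise.

We work instead with one vector, the displacement of the state from the equilibrium of the current action. It satisfies a one-step identity. Summing this identity over the horizon controls the transient, and iterating it within an epoch controls the regression sample.

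**Contributions.** In Section 2, we recall the model and derive the identity. In Section 3, we state the regret bound with explicit constants. It recovers the Upper Bound theorem of Mussi et al. (2023, Section 3.2) for every $\bar\rho\in(0,1)$, and lowers its transient term from $(1-\rho)^{-2}$ to $(1-\rho)^{-1}$, where $\rho$ is the true spectral radius. Section 4 compares the two proofs and credits the ingredients. In Section 5, we show that the original statement cannot hold uniformly down to $\bar\rho=0$. Complete proofs are in Appendix A. They invoke no result from the bandit or control literature.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|w\|_{\mathbf V}^2=w^\top\mathbf Vw$ for a positive definite $\mathbf V$, and $\mathbf I$ for the identity. A random scalar or vector $\xi$ is $\sigma^2$-subgaussian given $\mathcal F$ if $\mathbb E[e^{\langle w,\xi\rangle}\mid\mathcal F]\le e^{\sigma^2\|w\|^2/2}$ for all $w$.

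## 2. Setting

This section recalls the DLB model (Section 2.1) and introduces the centered state (Section 2.2).

### 2.1. Problem Formulation

At round $t\ge1$, the learner picks $u_t\in\mathcal U\subseteq\mathbb R^d$ as a function of its earlier observations. The observed reward $y_t$ and the hidden state $x_t\in\mathbb R^n$ obey

$$
y_t=\langle\omega,x_t\rangle+\langle\theta,u_t\rangle+\eta_t,\qquad x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+\epsilon_t, \tag{1}
$$

where $\omega,\theta,\mathbf A,\mathbf B$ are unknown. Let $\mathcal F_t$ be generated by the states and actions up to round $t$ and the noises before round $t$. Given $\mathcal F_t$, both $\eta_t$ and $\epsilon_t$ are zero-mean and $\sigma^2$-subgaussian.

**Assumption 2.1 (Stability).** *The spectral radius $\rho$ of $\mathbf A$ is less than $1$, and there is $\Phi<\infty$ with $\|\mathbf A^k\|\le\Phi\rho^k$ for all $k\ge0$.*

Summing the geometric series gives

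$$
\|\mathbf A^k(\mathbf I-\mathbf A)^{-1}\|\le\frac{\Phi\rho^k}{1-\rho}\qquad(k\ge0). \tag{2}
$$

The equilibrium state of an action $u$ is $(\mathbf I-\mathbf A)^{-1}\mathbf Bu$. The mean reward there is

$$
J(u)=\langle h,u\rangle,\qquad h=\theta+\mathbf B^\top(\mathbf I-\mathbf A)^{-\top}\omega .
$$

**Assumption 2.2 (Boundedness).** *We have $\|\theta\|\le\Theta$, $\|\omega\|\le\Omega$ and $\|\mathbf B\|\le B$. Every state satisfies $\|x_t\|\le X$. Every action satisfies $\|u\|\le U$ and $|J(u)|\le1$.*

**Regret.** Let $J^*=J(u^*)=\max_{u\in\mathcal U}J(u)$. As in the original paper, maxima over $\mathcal U$ are taken to be attained. The regret is $R(T)=TJ^*-\sum_{t=1}^Ty_t$.

### 2.2. Centered State

Define $z_t=x_t-(\mathbf I-\mathbf A)^{-1}\mathbf Bu_t$. In this variable, the two equations in (1) read

$$
y_t=J(u_t)+\langle\omega,z_t\rangle+\eta_t,\qquad(\mathbf I-\mathbf A)z_t=x_t-x_{t+1}+\epsilon_t. \tag{3}
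$$

The second identity telescopes, however often the action changes.

**Lemma 2.1 (Transient).** *Under Assumptions 2.1 and 2.2, every policy satisfies*

$$
\Big|\,\mathbb E\sum_{t=1}^T\big(y_t-J(u_t)\big)\Big|\le\frac{2\Omega\Phi X}{1-\rho}.
$$

Dividing by $T$ shows that no policy has long-run expected average reward above $J^*$, and that always playing $u^*$ attains it. Hence $J^*$ is exactly the benchmark used by Mussi et al. (2023).

## 3. Algorithm

This section recalls DynLin-UCB, then states a confidence bound (Section 3.1) and the regret bound (Section 3.2).

The learner knows $\sigma$, the constants of Assumption 2.2, and bounds $\bar\Phi\ge\Phi$ and $\bar\rho\ge\rho$ with $0<\bar\rho<1$. Epoch $m\ge1$ consists of the rounds $t_{m-1}+1,\dots,t_m$, where

$$
t_0=0,\qquad t_m=t_{m-1}+H_m+1,\qquad H_m=\Big\lfloor\frac{\log m}{\log(1/\bar\rho)}\Big\rfloor .
$$

> **Algorithm 1: DynLin-UCB** (Mussi et al., 2023), indexed by epochs.
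>
> Fix $\lambda>0$ and set $\mathbf V_0=\lambda\mathbf I$, $\hat h_0=0$. For $m=1,2,\dots$:
>
> 1. Choose $a_m\in\arg\max_{u\in\mathcal U}\mathrm{UCB}_m(u)$, where $\mathrm{UCB}_m(u)=\langle\hat h_{m-1},u\rangle+\beta_{t_{m-1}}\|u\|_{\mathbf V_{m-1}^{-1}}$.
> 2. Play $a_m$ in every round of epoch $m$.
> 3. Set $\mathbf V_m=\mathbf V_{m-1}+a_ma_m^\top$ and $\hat h_m=\mathbf V_m^{-1}\sum_{l\le m}y_{t_l}a_l$.

Regret is counted up to round $T$, which may fall inside an epoch. The exploration coefficients are the original ones. For $\delta\in(0,1)$,

$$
\beta_t=\frac{\bar c_1}{\sqrt\lambda}\log\big(e(t+1)\big)+\bar c_2\sqrt\lambda+\bar\sigma\sqrt{2\log(1/\delta)+D_t}, \tag{4}
$$

where $D_t=d\log\big(1+\frac{tU^2}{d\lambda}\big)$ and

$$
\bar c_1=U\Omega\bar\Phi\Big(X+\frac{UB}{1-\bar\rho}\Big),\qquad
\bar c_2=\Theta+\frac{\Omega B\bar\Phi}{1-\bar\rho},\qquad
\bar\sigma^2=\sigma^2\Big(1+\frac{\Omega^2\bar\Phi^2}{1-\bar\rho^2}\Big).
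$$

Since $\operatorname{tr}\mathbf V_m\le d\lambda+mU^2$, the AM–GM inequality for the eigenvalues gives

$$
\det(\mathbf V_m/\lambda)\le e^{D_t}\qquad(m\le t). \tag{5}
$$

### 3.1. Concentration at a Fixed Epoch

To bound the expected regret, it suffices that few rounds use an invalid confidence set on average. We therefore need only a statement about one epoch at a time. Put

$$
\tau=\exp\Big(\frac1U\sqrt{\frac{2\lambda}{\bar\rho}}\Big).
$$

This number does not depend on $T$, $d$ or $\sigma$, and it decreases as $\bar\rho$ approaches $1$. For instance, $\tau<8$ when $\lambda\le U^2$ and $\bar\rho\ge1/2$.

**Lemma 3.1 (Fixed-Epoch Concentration).** *Under Assumptions 2.1 and 2.2, for each $m$ with $t_m\ge\tau$,*

$$
\mathbb P\big(\|\hat h_m-h\|_{\mathbf V_m}>\beta_{t_m}\big)\le\delta .
$$

### 3.2. Regret Analysis

**Theorem 3.2 (Upper Bound).** *Let Assumptions 2.1 and 2.2 hold, let $T\ge2$, and run DynLin-UCB with the coefficients (4) and $\delta=1/T$. Set $\beta=\max\{1,\beta_T\}$ and $L=\min\{T,\,1+\frac{\log T}{1-\bar\rho}\}$. Then*

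$$
\mathbb ER(T)\le\beta\sqrt{8LTD_T}+2(\tau+L+1)+\frac{2\Omega\Phi X}{1-\rho}. \tag{6}
$$

*Consequently, with $C$ depending only on $\Theta,\Omega,B,U,X,\bar\Phi,\lambda$,*

$$
\mathbb ER(T)\le C\left(\frac{d\sigma\sqrt T(\log T)^{3/2}}{1-\bar\rho}+\frac{\sqrt{dT}(\log T)^2}{(1-\bar\rho)^{3/2}}+\frac1{1-\rho}\right)+2\tau. \tag{7}
$$

*Proof Sketch.* Lemma 2.1 replaces each reward by $J(u_t)$. By Lemma 3.1, the expected number of rounds with an invalid confidence set is at most $\tau+L+1$. In any other epoch, a gap $\Delta=J^*-J(a_m)$ multiplies the determinant of the Gram matrix by at least $e^{\Delta^2/(8\beta^2)}$, and (5) limits the total growth. The full proof is in Appendix A.2. ∎

**Remark 3.1 (Comparison with the original statement).** Mussi et al. (2023) state the order of the bracket in (7), with the larger last term $(1-\rho)^{-2}$. The term $2\tau$ is absorbed into the bracket in each of two ways:

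- For every $\bar\rho\in(0,1)$, it is absorbed once $T\ge\tau^2$, with a constant independent of $\bar\rho$.
- For any fixed $\rho_0>0$, it is absorbed for all $T\ge2$, uniformly over $\bar\rho\in[\rho_0,1)$.

This leaves the claim that one constant works for all $T$ as $\bar\rho\downarrow0$, and the endpoint $\bar\rho=0$. Both are false, by Proposition 5.1. The choice $\lambda=\log T$ from the original experiments is also covered by (6), since then $\tau\le e^{1/(\bar\rho U^2)}\sqrt T$.

## 4. Related Works

We first compare our argument with the original one, then list the sources of its ingredients.

**Dynamical Linear Bandits.** The model, the algorithm, the target bound, and the plan of passing through steady-state rewards are due to Mussi et al. (2023). We know of no other proof of their theorem. The two arguments differ as follows.

| Step | Mussi et al. (2023) | This paper |
|---|---|---|
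| Dynamics | Markov parameters, their partial sums and their tails | The identity (3) |
| Transient | Rearranged double sums | A telescoping sum |
| Estimation bias | Two terms, each bounded through a harmonic sum | One term, bounded by a constant through Cauchy–Schwarz |
| Noise | A cited maximal inequality, proved by mixtures and stopping times | One Gaussian integral and Markov's inequality at a fixed time |
| Summing the gaps | Optimism and the cited elliptical potential lemma | The same idea, applied directly to the gaps |

**Linear Bandits and Average-Reward Control.** The individual tools are classical. The Gaussian integral is the fixed-time part of the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Optimism with a determinant potential follows Dani et al. (2008) and Abbasi-Yadkori et al. (2011). The bias estimate is the $\ell_2$ form of the projection bound for misspecified regression (Zanette et al., 2020, Lemma 8). The telescoping in Lemma 2.1 is the bias-function argument for average-reward problems (Puterman, 1994), with the linear bias function $x\mapsto\omega^\top(\mathbf I-\mathbf A)^{-1}x$. Our contribution is to observe that the DLB analysis reduces to (3) and to the square-summability of the biases under the original epoch schedule.

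**Other Bandits with Latent Linear Dynamics.** Choi et al. (2025) and Hwang et al. (2026) consider rewards that are bilinear in the action and the hidden state. They estimate truncated Markov parameters and compete with open-loop action sequences, obtaining $\widetilde{\mathcal O}(T^{2/3})$ and $\widetilde{\mathcal O}(\sqrt T)$ regret, respectively. These results concern a different model and different algorithms.

## 5. A Scalar Example

This section shows that the last term of (7) cannot simply be deleted.

Mussi et al. (2023, Appendix B.2) expand the last reward of epoch $m$ as if the latest $H_m+2$ actions were equal. The epoch has only $H_m+1$ rounds, so the term $\omega^\top\mathbf A^{H_m}\mathbf B(a_{m-1}-a_m)$ is lost. The bias is thus of order $\bar\rho^{H_m}$ rather than $\bar\rho^{H_m+1}$, and their comparison with $1/m$ no longer applies. Our proof uses the correct exponent. When $\bar\rho$ is very small, the lost term changes the behavior of the algorithm.

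**Proposition 5.1 (Failure near $\bar\rho=0$).** *Let $0\le\bar\rho<1/(4T)$, reading $H_m=0$ if $\bar\rho=0$. Fix any $\lambda>0$, any exploration coefficients, and any deterministic tie-breaking rule. There is a noiseless DLB with $d=n=1$ and $\rho=\bar\rho$, satisfying Assumptions 2.1 and 2.2 with $\Phi=\Theta=\Omega=B=U=X=1$, on which DynLin-UCB has $R(T)\ge3T/2-5$.*

**Remark 5.1 (One more round per epoch).** Suppose the algorithm uses $H_m+1$ in place of $H_m$. The series in (9) below becomes $\sum_l\bar\rho^{2(H_l+1)}\le\sum_l l^{-2}\le2$, and $L$ grows by at most one. The same proof then gives (7) with $\tau=e^{\sqrt{2\lambda}/U}$. For this variant, the original bound holds uniformly over all $\bar\rho\in[0,1)$ and $T\ge2$.

## 6. Discussion and Conclusions

We have derived the regret bound of DynLin-UCB from one identity for the centered state. Over the whole horizon, the hidden dynamics contribute only a boundary term to the expected reward. At the ends of epochs, they contribute subgaussian noise and a square-summable bias. Some correction is necessary as $\bar\rho\to0$, but we do not claim that the size of $\tau$ is optimal. The separate lower bound of Mussi et al. (2023), and its gap from the upper bound, are not addressed here.

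## A. Proofs and Derivations

### A.1. Proofs of Section 2

**Proof of Lemma 2.1.** The noises have mean zero, so summing (3) gives

$$
\mathbb E\sum_{t=1}^T\big(y_t-J(u_t)\big)=\omega^\top(\mathbf I-\mathbf A)^{-1}\,\mathbb E[x_1-x_{T+1}].
$$

Apply (2) with $k=0$. ∎

### A.2. Proofs of Section 3

**Proof of Lemma 3.1.** If $u_{t+1}=u_t$, then $x_t-x_{t+1}=z_t-z_{t+1}$, so (3) gives $z_{t+1}=\mathbf Az_t+\epsilon_t$. Iterating this $H_l$ times from the first round $s_l=t_{l-1}+1$ of epoch $l$ yields

$$
y_{t_l}=\langle h,a_l\rangle+b_l+\xi_l,\qquad
b_l=\omega^\top\mathbf A^{H_l}z_{s_l},\qquad
\xi_l=\eta_{t_l}+\sum_{j=1}^{H_l}\omega^\top\mathbf A^{j-1}\epsilon_{t_l-j}.
$$

Write $\mathbf V=\mathbf V_m$, and let sums over $l$ run from $1$ to $m$. Since $\mathbf V(\hat h_m-h)=\sum_l(b_l+\xi_l)a_l-\lambda h$,

$$
\|\hat h_m-h\|_{\mathbf V}\le\Big\|\sum_lb_la_l\Big\|_{\mathbf V^{-1}}+\lambda\|h\|_{\mathbf V^{-1}}+\Big\|\sum_l\xi_la_l\Big\|_{\mathbf V^{-1}}. \tag{8}
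$$

We bound these three terms by the three terms of $\beta_{t_m}$.

*Bias.* By (2) and the definition of $z_{s_l}$, we have $|b_l|\le(\bar c_1/U)\bar\rho^{H_l}$. The definition of $H_l$ gives $\bar\rho^{H_l}\le\min\{1,1/(\bar\rho l)\}$, so

$$
\sum_l\bar\rho^{2H_l}\le\int_0^\infty\min\{1,(\bar\rho s)^{-2}\}\,ds=\frac2{\bar\rho}. \tag{9}
$$

Since $\sum_l\langle w,a_l\rangle^2\le\|w\|_{\mathbf V}^2$, Cauchy–Schwarz gives

$$
\Big\|\sum_lb_la_l\Big\|_{\mathbf V^{-1}}=\max_{\|w\|_{\mathbf V}\le1}\sum_lb_l\langle w,a_l\rangle\le\Big(\sum_lb_l^2\Big)^{1/2}\le\frac{\bar c_1}{U}\sqrt{\frac2{\bar\rho}}=\frac{\bar c_1}{\sqrt\lambda}\log\tau .
$$

As $\tau\le t_m$, this is at most the first term of $\beta_{t_m}$.

*Regularization.* From $\mathbf V\succeq\lambda\mathbf I$ and (2), we get $\lambda\|h\|_{\mathbf V^{-1}}\le\sqrt\lambda\,\|h\|\le\bar c_2\sqrt\lambda$.

*Noise.* If $\sigma=0$, the last term of (8) vanishes, so assume $\sigma>0$. The variable $\xi_l$ contains exactly one noise term from each round of epoch $l$. Condition on these rounds from last to first. The variance proxies add up to at most $\sigma^2\big(1+\Omega^2\bar\Phi^2\sum_{j\ge0}\bar\rho^{2j}\big)=\bar\sigma^2$, so $\xi_l$ is $\bar\sigma^2$-subgaussian given $\mathcal F_{s_l}$.

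Put $S=\sum_l\xi_la_l/\bar\sigma$. The variables $a_1,\dots,a_l$ and $\xi_1,\dots,\xi_{l-1}$ are $\mathcal F_{s_l}$-measurable. For every fixed $w\in\mathbb R^d$, the tower rule therefore gives

$$
\mathbb E\,e^{\langle w,S\rangle-\|w\|_{\mathbf V}^2/2}
=e^{-\lambda\|w\|^2/2}\;\mathbb E\prod_le^{\langle w,a_l\rangle\xi_l/\bar\sigma-\langle w,a_l\rangle^2/2}
\le e^{-\lambda\|w\|^2/2}.
$$

Integrate both sides over $w\in\mathbb R^d$, using Tonelli's theorem and completing the square:

$$
\mathbb E\Big[(\det\mathbf V)^{-1/2}\exp\big(\tfrac12\|S\|_{\mathbf V^{-1}}^2\big)\Big]\le\lambda^{-d/2}.
$$

By (5), it follows that $\mathbb E\exp\big(\tfrac12\|S\|_{\mathbf V^{-1}}^2\big)\le\exp(D_{t_m}/2)$. Markov's inequality now gives $\|S\|_{\mathbf V^{-1}}^2\le2\log(1/\delta)+D_{t_m}$ with probability at least $1-\delta$. ∎

**Proof of Theorem 3.2.** Consider the epochs that start by round $T$. There are at most $T$ of them. Let $n_m$ be the number of rounds of epoch $m$ up to round $T$. These numbers are deterministic, with $n_m\le L$ and $\sum_mn_m=T$; here we used $\log(1/\bar\rho)\ge1-\bar\rho$. Put $\Delta_m=J^*-J(a_m)\in[0,2]$. By Lemma 2.1,

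$$
\mathbb ER(T)\le\mathbb E\sum_mn_m\Delta_m+\frac{2\Omega\Phi X}{1-\rho}.
$$

Call epoch $m$ *good* if $\|\hat h_{m-1}-h\|_{\mathbf V_{m-1}}\le\beta_{t_{m-1}}$, and *bad* otherwise.

*Bad epochs.* The epochs with $t_{m-1}<\tau$ cover at most $\tau+L$ rounds. Each later epoch is bad with probability at most $1/T$, by Lemma 3.1. Bad epochs thus contribute at most $2(\tau+L+1)$ in expectation.

*Good epochs.* In a good epoch, Cauchy–Schwarz and the choice of $a_m$ give

$$
J^*\le\mathrm{UCB}_m(u^*)\le\mathrm{UCB}_m(a_m)\le J(a_m)+2\beta\|a_m\|_{\mathbf V_{m-1}^{-1}}.
$$

Since $\Delta_m\le2\beta$ and $1+x\ge e^{x/2}$ on $[0,1]$,

$$
\frac{\det\mathbf V_m}{\det\mathbf V_{m-1}}=1+\|a_m\|_{\mathbf V_{m-1}^{-1}}^2\ge1+\frac{\Delta_m^2}{4\beta^2}\ge\exp\Big(\frac{\Delta_m^2}{8\beta^2}\Big).
$$

In bad epochs, the ratio is at least $1$. Multiplying over all epochs and using (5) gives $\sum_{m\text{ good}}\Delta_m^2\le8\beta^2D_T$. As $\sum_mn_m^2\le LT$, Cauchy–Schwarz yields

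$$
\sum_{m\text{ good}}n_m\Delta_m\le\beta\sqrt{8LTD_T}.
$$

This proves (6). To obtain (7), use $L\le\sqrt{LT}$ and substitute

$$
L=\mathcal O\Big(\frac{\log T}{1-\bar\rho}\Big),\qquad D_T=\mathcal O(d\log T),\qquad
\beta=\mathcal O\Big(\frac{\log T}{1-\bar\rho}+\sigma\sqrt{\frac{d\log T}{1-\bar\rho}}\Big).\qquad ∎
$$

### A.3. Proofs of Section 5

**Proof of Proposition 5.1.** Take $\mathcal U=\{-1,1\}$ and

$$
y_t=x_t,\qquad x_{t+1}=\bar\rho x_t+(1-\bar\rho)u_t,\qquad x_1=-u_1/2,
$$

where $u_1$ is the first action, which the tie-breaking rule fixes in advance. Then $|x_t|\le1$, $J(u)=u$, and both assumptions hold. Moreover, $H_m=0$ for all $m\le T$.

The two actions always have the same exploration bonus. Hence $u_{t+1}$ is the sign of $q_t=\sum_{s\le t}u_sy_s$ whenever $q_t\ne0$. Define

$$
p_t=-\tfrac12+\sum_{s=2}^tu_su_{s-1}.
$$

Since $|y_s-u_{s-1}|\le2\bar\rho$ for $s\ge2$, we have $|q_t-p_t|\le2\bar\rho T<\frac12\le|p_t|$ for $t\le T$. So $u_{t+1}=\operatorname{sign}(p_t)$, and the pair $(u_t,p_t)$ follows the cycle

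$$
\big(-1,-\tfrac12\big)\to\big(-1,\tfrac12\big)\to\big(1,-\tfrac12\big)\to\big(-1,-\tfrac32\big)\to\big(-1,-\tfrac12\big).
$$

Both possible starting pairs $(\pm1,-\frac12)$ lie on this cycle. The optimal action $1$ is therefore played at most $(T+3)/4$ times, and $\sum_{t\le T}(J^*-J(u_t))\ge3(T-1)/2$. By Lemma 2.1, $R(T)$ differs from this sum by at most $2/(1-\bar\rho)\le8/3$. Hence $R(T)\ge3T/2-5$. ∎
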